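# The Exact Order of the Excess Risk in Error Variance Estimation with a Spatially Inhomogeneous Mean

Claude

*Autonomous unpublished manuscript*

The error variance is estimated in the univariate homoscedastic regression model with uniform random design and i.i.d. errors of unknown law. The mean has known smoothness $s>0$ in $L^p$, $1\le p\le 2$, so it may be discontinuous or unbounded. Under a fourth moment bound, we find up to constants the minimax amount by which the mean squared error must exceed $(\mu_4-\sigma^4)/n$. For means of bounded variation this amount is $n^{-3/2}$, whereas no quadratic form in the responses does better than $n^{-4/3}$. Under a bound on a given moment of order $q>2$ we find the minimax rate, up to constants except in one critical case where a logarithmic gap remains. For $q\ge4$, uniformly efficient estimation is possible if and only if $sp>\max\{1/2,(q-p)/(3q-8)\}$.

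## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in which the errors are i.i.d. with mean zero, variance $\sigma^2$ and fourth moment $\mu_4$. If $m$ were known, one could use $S_n=n^{-1}\sum_i\varepsilon_i^2$, whose mean squared error is $(\mu_4-\sigma^4)/n$. We call the amount by which an estimator exceeds this value its *excess risk*. The estimator is *efficient* if its excess risk is $o(n^{-1})$.

The standard estimators are built from residuals or from differences. Alharbi and Patil average the products of the responses and the kernel residuals. For a mean with $s$ continuous derivatives, they obtain asymptotic normality and an excess risk of order $n^{-4s/(2s+1)}$. The residual-based estimator of Hall and Marron (1990) has the smaller excess risk $n^{-8s/(4s+1)}$, which is optimal for such means. Müller et al. (2003) use weighted squared differences and need only a Hölder exponent above $1/4$. Shen et al. (2020) show that the minimax rate over Hölder classes and a class of random designs is $n^{-1}\vee n^{-8s/(4s+1)}$; see also Robins et al. (2008). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat Hölder classes in several dimensions with an unknown design density.

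These results assume that the mean is smooth at every point. When smoothness is measured in $L^p$ with $p<2$, two new difficulties appear. The roughness may be concentrated at unknown places, and a narrow peak of $m$ may be mistaken for a large error. Related difficulties have been studied separately in sequence models. Cai and Low (2005) estimate a quadratic functional over Besov balls in Gaussian noise of known level. Comminges et al. (2021) estimate the noise variance when the signal is a sparse vector and the noise has polynomial tails.

We treat both difficulties in model (1). Our estimators are built from the statistics

$$U(K,g)=\frac1{2n(n-1)}\sum_{i\ne j}K(x_i,x_j)\,g(Y_i-Y_j),\tag{2}$$

which for $g(y)=y^2$ have the form used by Müller et al. (2003). One estimator truncates the differences and, when more than four moments exist, lets the bandwidth depend on the size of $Y_i-Y_j$. The other lets the bandwidth depend on the location. We ask how small the excess risk can be, and exactly which smoothness and moment conditions permit efficiency.

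## 2. The Main Results

### The Asymptotic Results

Fix $s>0$, $1\le p\le2$, $q>2$ and $L,M>0$, and put

$$r=\lceil s\rceil,\qquad \alpha=s+\tfrac12-\tfrac1p .$$

We use three assumptions.

**A1:** The $x_i$ are i.i.d. uniform on $[0,1]$.

**A2:** The $\varepsilon_i$ are i.i.d. and independent of the design, with $E\varepsilon_i=0$ and $E|\varepsilon_i|^q\le M$.

**A3:** $\|m\|_p\le L$, and $\|\Delta_t^rm\|_{L^p[0,1-rt]}\le Lt^s$ for $0<t<1/r$, where $\Delta_t^r$ is the $r$th difference with step $t$.

For non-integer $s$, A3 describes a ball of the Besov space $B^s_{p,\infty}$. For $s=p=1$ it describes bounded variation. With suprema over all means and error laws satisfying A2 and A3, define

$$R_n=\inf_T\sup E(T-\sigma^2)^2,\qquad 
\mathcal E_n=\inf_T\sup\Big\{E(T-\sigma^2)^2-\frac{\mu_4-\sigma^4}{n}\Big\},$$

the latter for $q\ge4$. Fix a smooth even function $w:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

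*The truncation estimator.* In this definition $s$ is replaced by $\min(s,1)$. Divide $[0,1]$ into $k$ equal cells. Let $K_k(x,y)$ equal $k$ if $x$ and $y$ share a cell, and $0$ otherwise. Put

$$g^A(y)=y^2w(y/A),\qquad A_*=n^{2sp/(spq+q-p)}.$$

For $q\le4$ let

$$\hat\sigma_T^2=U(K_k,g^A),\qquad A=\min(A_*,n^{1/q}),\qquad k=\lceil A^{(q-p)/(sp)}\rceil .\tag{3}$$

For $q>4$ put $A_l=2^l$, $l_*=\lfloor\log_2A_*\rfloor$, $g_0=g^{A_0}$ and $g_l=g^{A_l}-g^{A_{l-1}}$, and let

$$\hat\sigma_T^2=\sum_{l=0}^{l_*}U(K_{k_l},g_l),\qquad k_l=\big\lceil (n^2A_l^{q-2p})^{1/(2sp+1)}\big\rceil .\tag{4}$$

Thus larger differences are counted only when they come from closer design points.

*The partition estimator.* This is defined for $\alpha>1/4$. Put $J=\lfloor\log_2n\rfloor$, and let $k=2^{j_0}$ be the smallest power of two such that

$$k\ge\max\{n^{p/(1+2\alpha p)},\,n^{2-4\alpha}\}.\tag{5}$$

Choose $\gamma\in(1/4,\alpha)$, with $\gamma>1/2$ if $\alpha>1/2$, and put $\tau_j=n^{-1/2}2^{\gamma(j-j_0)}$.

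A dyadic interval $I$ has level $j$ if $|I|=2^{-j}$. Consider the functions on $I$ that are polynomials of degree at most $2r-2$ on each half and are orthogonal to all polynomials of that degree on $I$. Let the vector $\psi_I$ be an orthonormal basis of this space (Alpert, 1993), and put $\theta_I=\int m\psi_I$.

Split the indices into halves $\mathcal A$ and $\mathcal B$, and estimate $\theta_I$ from $\mathcal B$ as follows.

- If $\alpha>1/2$, let $\hat\theta_I=|\mathcal B|^{-1}\sum_{i\in\mathcal B}Y_i\psi_I(x_i)$.
- If $\alpha\le1/2$, then $r=1$ and $\psi_I$ is the Haar function. Let $\hat\theta_I$ be $|I|^{1/2}/2$ times the difference of the average responses in the left and right halves of $I$. Set $\hat\theta_I=0$ if either half is empty.

Given the data, mark each $I$ of level $j_0\le j<J$ independently with probability $1-w(|\hat\theta_I|/\tau_j)$. Starting from level $j_0$, repeatedly bisect every interval that contains a marked interval, itself included. This gives a partition $\mathcal P$. Let $K_{\mathcal P}$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $2r-2$ on $\mathcal P$.

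Let $T_{\mathcal A}$ be the statistic (2), computed from the observations in $\mathcal A$ with $K=K_{\mathcal P}$ and $g(y)=y^2$. Define $T_{\mathcal B}$ by exchanging the halves, and put

$$\hat\sigma_P^2=\big(|\mathcal A|\,T_{\mathcal A}+|\mathcal B|\,T_{\mathcal B}\big)/n.\tag{6}$$

By Jensen's inequality, averaging (6) over the marks gives a nonrandomized estimator with no larger risk.

The first theorem gives the order of the excess risk when four moments are assumed.

**Theorem 2.1** *Assume A1–A3 with $q=4$. Then $\mathcal E_n\asymp n^{-\rho}$, where*

$$\rho=\begin{cases}\dfrac{8sp}{4sp+4-p}, & s\le \dfrac1p-\dfrac14,\\[3mm]
\min\Big\{4s+2-\dfrac4p,\ \ 2-\dfrac{p}{2sp+p-1}\Big\}, & s>\dfrac1p-\dfrac14 .\end{cases}$$

*In the first case this order is attained by $\hat\sigma_T^2$. In the second case $\rho>1$ and, uniformly under A1–A3,*

$$E(\hat\sigma_P^2-\sigma^2)^2=\frac{\mu_4-\sigma^4}{n}+O(n^{-\rho}),\qquad E(\hat\sigma_P^2-S_n)^2=O(n^{-\rho}).\tag{7}$$

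*The same conclusions hold for $q>4$ provided $s\ge1/p-1/q$.*

**Remark:** For $p=2$ we have $\rho=8s/(4s+1)$ for every $s$, which is the exponent of Hall and Marron (1990) and Shen et al. (2020). For $p<2$ there are three regimes. When $p=1$, for example, $\rho$ equals $8s/(4s+3)$ up to $s=3/4$, then $4s-2$ up to $s=(2+\sqrt2)/4$, and $2-1/(2s)$ thereafter.

The second theorem describes how moments and smoothness interact.

**Theorem 2.2** *Assume A1–A3, and let*

$$\lambda=\min\Big\{\frac12,\ 1-\frac2q,\ \frac{2sp}{2sp+1},\ \frac{2sp(q-2)}{spq+q-p}\Big\}.$$

*(i) We have $R_n\asymp n^{-2\lambda}$, except possibly when $q>4$, $sp\le1/2$ and $sp(q-4)=2-p$. In that case $cn^{-2\lambda}\le R_n\le Cn^{-2\lambda}\log^2n$. The upper bounds are attained by $\hat\sigma_T^2$. A normalized version attains them for any unknown design density bounded above by a fixed constant.*

*(ii) Let $q\ge4$. Then $\mathcal E_n=o(n^{-1})$ if and only if*

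$$sp>\max\Big\{\frac12,\ \frac{q-p}{3q-8}\Big\}.\tag{8}$$

*Under (8), take $\hat\sigma^2=\hat\sigma_P^2$ if $q=4$ and $\hat\sigma^2=\hat\sigma_T^2$ if $q>4$. Then $nE(\hat\sigma^2-S_n)^2\to0$ uniformly, and for each fixed mean and error law*

$$\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}N(0,\mu_4-\sigma^4).$$

The last theorem gives the limits of quadratic estimators and of regular designs.

**Theorem 2.3** *(i) Assume A1–A3, $q\ge4$ and $\alpha>1/4$. For large $n$, every estimator $Y^\top QY$ whose matrix $Q$ depends only on the design has maximal excess risk at least $cn^{-8\alpha/(4\alpha+1)}$.*

*(ii) Assume A2, A3 and $q\ge4$, and let the design have exactly one point in each interval $[(i-1)/n,i/n)$. If $sp<(q-p)/(2q-4)$, then $nR_n\to\infty$, even if $m$ is known to be constant on these intervals.*

### Discussion

The estimators of Alharbi and Patil, Hall and Marron (1990), Müller et al. (2003) and Shen et al. (2020) are all quadratic forms. When $p<2$ and $\alpha>1/4$ we have $\rho>8\alpha/(4\alpha+1)$. Hence $\hat\sigma_P^2$ improves on their maximal excess risk by a power of $n$, for any bandwidths chosen without using the responses. Some relative errors, meaning $n$ times the excess risk, are as follows for $q=4$.

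| Mean function | $(s,p)$ | Optimal order | Lower bound for quadratic forms |
|---|---|---|---|
| $m''$ square integrable | $(2,2)$ | $n^{-7/9}$ | $n^{-7/9}$ |
| $m'$ of bounded variation | $(2,1)$ | $n^{-3/4}$ | $n^{-5/7}$ |
| $m$ of bounded variation | $(1,1)$ | $n^{-1/2}$ | $n^{-1/3}$ |
| poles like $x^{-1/5}$ allowed | $(4/5,1)$ | $n^{-1/5}$ | $n^{-1/11}$ |

The relative error of Alharbi and Patil for twice continuously differentiable means is $n^{-3/5}$. The second row gives a smaller order and also allows kinks.

For univariate Hölder classes, the boundary for root-$n$ estimation is $s=1/4$ under both regular and random designs (Wang et al., 2008; Shen et al., 2020). The two designs separate as soon as $p<2$ and $q>4$. For example, let $p=1$, $q=6$ and $1/2<s<5/8$. Random design then permits efficient estimation, while a regular design does not permit even the root-$n$ rate. Condition (8) also shows that moments beyond order $8-2p$ do not enlarge the region of efficiency.

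Several ingredients come from earlier work. Level-dependent thresholds, the sparse prior in Step 7 below, and the inferiority of quadratic rules appear in Cai and Low (2005). The exponent $2-p/(2sp+p-1)$ is their first-order exponent for $sp<1/2$; here it governs the second-order term on the other side of that boundary. Selecting on one half of the sample and estimating the variance on the other follows Fan et al. (2012). Exchanging a random mean for part of the noise is the lower bound device of Wang et al. (2008) and Shen et al. (2020), and Comminges et al. (2021) use it with rare large values.

## 3. Conclusion

With four moments and uniform design, the order of the excess risk is determined for every $s>0$ and $1\le p\le2$. The region of efficiency is determined for every $q\ge4$, including its boundary.

We have not closed the logarithmic gap in Theorem 2.2(i). For $q>4$ and $s<1/p-1/q$, we have not found the exact order of $\mathcal E_n$ throughout the region (8). The estimators use the values of $s$, $p$ and $q$, and their finite sample behavior has not been studied.

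## Appendix

### Preliminaries

Throughout, $n$ is large, and $c,C>0$ depend only on $s,p,q,L,M$ and the fixed choices in the constructions. For a random variable write $\|Z\|_{(t)}=(E|Z|^t)^{1/t}$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, let $E'$ denote expectation over $\varepsilon'$, and put $\eta=\varepsilon-\varepsilon'$. Write $d(x,y)=m(x)-m(y)$.

We use two classical consequences of A3 (DeVore and Lorentz, 1993). By Whitney's theorem, $m$ is within $Ck^{-s}$ in $L^p$ of a piecewise polynomial of degree at most $r-1$ on $k$ equal cells. By Marchaud's inequality, A3 with $s>1$ implies A3 with $s=1$ and a different $L$.

For symmetric $K$ and even $g$, put $\phi(x,\varepsilon)=\int K(x,y)E'g(\varepsilon-\varepsilon'+d(x,y))\,dy$. Hoeffding's decomposition is

$$U(K,g)=\tfrac12E\phi+\frac1n\sum_i\{\phi(x_i,\varepsilon_i)-E\phi\}+W,\qquad EW^2\le \frac C{n^2}\iint K^2\,Eg(\eta+d)^2 .\tag{9}$$

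Here $W$ is centered and uncorrelated with every square integrable function of a single observation.

We also use Le Cam's bound. Suppose two priors give $\sigma^2$ constant values that differ by $\delta$, and the resulting laws of the data are within total variation distance $1/2$. Then every estimator has average squared error at least $\delta^2/8$ under one of the priors.

### Proof of Theorem 2.1

Steps 1, 6 and 7 allow other values of $q$, for later use.

**Step 1: the truncation estimator for $q\le4$.** We may assume $s\le1$. Then

$$\iint K_k|d|^p\le2k\int_0^{1/k}\|\Delta_tm\|_p^p\,dt\le Ck^{-sp}.\tag{10}$$

Let $g$ be even, with $|g|\le CA^2$ and $|g''|\le C$. Since $\eta$ is symmetric, $Eg'(\eta)=0$. Hence

$$|Eg(\eta+d)-Eg(\eta)|\le C\min(d^2,A^2)\le CA^{2-p}|d|^p,$$

and therefore

$$|EU(K_k,g)-\tfrac12Eg(\eta)|\le CA^{2-p}k^{-sp}.\tag{11}$$

By A2,

$$|\tfrac12Eg^A(\eta)-\sigma^2|\le CA^{2-q}.\tag{12}$$

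For $q\le4$ we have $g^A(\eta+d)^2\le C(A^{4-q}|\eta|^q+A^{4-p}|d|^p)$. So for $g=g^A$,

$$\iint K_k\,Eg(\eta+d)^2\le C(A^{4-q}+A^{4-p}k^{-sp}).\tag{13}$$

The left side bounds $E\phi^2$ by Jensen's inequality, and $K_k^2=kK_k$. The choices in (3) give $A^{-p}k^{-sp}\le A^{-q}$, $A^q\le n$ and $A^qk\le2n^2$. Thus (9) and (11)–(13) yield

$$E(\hat\sigma_T^2-\sigma^2)^2\le CA^{4-2q}+CA^{4-q}\Big(\frac1n+\frac k{n^2}\Big)\le CA^{4-2q}.\tag{14}$$

For $q=4$ and $s\le1/p-1/4$ we have $A=A_*$, and (14) is the required upper bound.

**Step 2: the coefficients.** In Steps 2–5, $\alpha>1/4$ and $k$ is given by (5). Since $1+2\alpha p=2sp+p-1$, we have $k/n^2\asymp n^{-\rho}$. Both exponents in (5) are less than one. Since $p\ge1$,

$$n^{p/2}k^{-\alpha p}\le\sqrt k,\qquad n^{-4\alpha}\le \frac k{n^2},\qquad \frac{k^{-2\alpha}}n\le\frac k{n^2},\qquad k\ge\sqrt n\ \text{ if }\alpha\le\tfrac12.\tag{15}$$

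Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of a fixed degree, at least $r-1$, on the intervals of level $j$. These projections are uniformly bounded on $L^p$, so Whitney's theorem gives $\|m-\Pi_jm\|_p\le C2^{-js}$. Equivalence of norms on polynomials, applied to $\Pi_{j+1}m-\Pi_jm$, gives

$$\Big(\sum_{|I|=2^{-j}}|\theta_I|^2\Big)^{1/2}\le\Big(\sum_{|I|=2^{-j}}|\theta_I|^p\Big)^{1/p}\le C2^{-j\alpha},\qquad \|m-\Pi_jm\|_2\le C2^{-j\alpha}.\tag{16}$$

It also gives $\|\Pi_{j+1}m-\Pi_jm\|_\infty\le C2^{j(1/2-\alpha)}$. Hence $\|m\|_\infty\le C$ if $\alpha>1/2$, and in that case we set $u_I=0$.

If $\alpha\le1/2$, put $u_I=|I|^{-1/4}\|m-\bar m_I\|_{L^4(I)}$, where $\bar m_I$ is the average of $m$ on $I$. For $I$ of level $j$, the Haar expansion gives

$$\|m-\bar m_I\|_{L^4(I)}\le\sum_{l\ge j}2^{l/4}\Big(\sum_{I'\subseteq I,\ |I'|=2^{-l}}\theta_{I'}^2\Big)^{1/2}.$$

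Minkowski's inequality, (16) and $\alpha>1/4$ now imply

$$\sum_{|I|=2^{-j}}u_I^2\le C2^{j(1-2\alpha)},\qquad \sum_{|I|=2^{-j}}u_I^4\le C2^{j(2-4\alpha)}\le C2^j.\tag{17}$$

In both cases, for levels below $J$,

$$\|\hat\theta_I-\theta_I\|_{(4)}\le Cn^{-1/2}(1+u_I).\tag{18}$$

For $\alpha>1/2$ this holds because the fourth moment is at most $C(n^{-2}+n^{-3}|I|^{-1})$.

For $\alpha\le1/2$, suppose a half of $I$ contains $N\ge1$ points. Given $N$, its average response has fourth central moment at most $C(1+u_I)^4N^{-2}$. The binomial count satisfies $E[N^{-2}1\{N\ge1\}]\le C(n|I|)^{-2}$. An empty half occurs with probability at most $2e^{-cn|I|}$, and then the error is $|\theta_I|\le|I|^{1/2}u_I$. These bounds give (18).

**Step 3: the size and bias of the partition.** A marked interval of level $j$ has $|\theta_I|>\tau_j/2$ or $|\hat\theta_I-\theta_I|>\tau_j/2$. By (15)–(18), the expected number of such intervals is at most

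$$C\tau_j^{-p}2^{-j\alpha p}+C2^j2^{-4\gamma(j-j_0)}\le Ck\,2^{-c(j-j_0)}.$$

Each causes at most $j-j_0+1$ bisections. Therefore

$$E|\mathcal P|\le Ck.\tag{19}$$

Let $F_I$ be the indicator that $I$ contains no marked interval. Put $e=m-K_{\mathcal P}m$ and

$$b=\|e\|_2^2=\sum_{|I|\le1/k}|\theta_I|^2F_I .$$

If $I$ has level $j<J$ and $F_I=1$, then $|\theta_I|\le2\tau_j+|\hat\theta_I-\theta_I|$. By (18),

$$\big\||\theta_I|^2F_I\big\|_{(2)}\le C\min\{|\theta_I|^2,\ \tau_j^2+u_I^2/n\}\le C\big(|\theta_I|^p\tau_j^{2-p}+u_I^2/n\big).$$

The first terms sum geometrically over levels, because $\gamma(2-p)<\alpha p$. The levels $j\ge J$ contribute at most $Cn^{-2\alpha}$. Using (15)–(17), we obtain

$$\|b\|_{(2)}\le\sum_{|I|\le 1/k}\big\||\theta_I|^2F_I\big\|_{(2)}\le C\Big(n^{p/2-1}k^{-\alpha p}+n^{-2\alpha}+\frac{\log n}n\Big)\le \frac{C\sqrt k}n.\tag{20}$$

**Step 4: the distance from $S_n$.** Condition on the observations in $\mathcal B$ and their marks. Put $G(x)=\int K_{\mathcal P}(x,y)d(x,y)^2dy$. Since $K_{\mathcal P}$ is an orthogonal projection that preserves constants,

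$$\int e=0,\qquad \int G=2b,\qquad \phi(x,\varepsilon)=\varepsilon^2+\sigma^2+2\varepsilon e(x)+G(x).$$

Hence (9) gives

$$D:=T_{\mathcal A}-\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\varepsilon_i^2=b+\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\{2\varepsilon_ie(x_i)+G(x_i)-2b\}+W.\tag{21}$$

As $\iint K_{\mathcal P}^2=(2r-1)|\mathcal P|$, it follows that

$$ED^2\le C\,E\Big\{b^2+\frac bn+\frac{\|G\|_2^2}n+\frac{|\mathcal P|}{n^2}+\frac1{n^2}\iint K_{\mathcal P}^2\,d^4\Big\}.\tag{22}$$

Suppose first that $\alpha>1/2$. Then $d$ is bounded, so the last integral is at most $C|\mathcal P|$. Let $f$ be the projection of $m$ onto piecewise polynomials of degree $r-1$ at level $j_0$. It is bounded, and $\|m-f\|_2\le Ck^{-\alpha}$.

The kernel reproduces polynomials of degree $2r-2$, so $\int K_{\mathcal P}(x,y)(f(x)-f(y))^2dy=0$. Moreover,

$$|d(x,y)^2-(f(x)-f(y))^2|\le C\{|m-f|(x)+|m-f|(y)\},$$

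and $|K_{\mathcal P}|\le C/|I|$ on $I\times I$ for $I\in\mathcal P$. Thus $\|G\|_2^2\le Ck^{-2\alpha}$.

Suppose next that $\alpha\le1/2$. Then $G=e^2+K_{\mathcal P}(e^2)$, so $\|G\|_2^2\le4\|e\|_4^4$. With piecewise constant projections, $e=\Pi_Je+(m-\Pi_Jm)$. We have $\|\Pi_Je\|_4^4\le2^Jb^2$, and (17) gives $\|m-\Pi_Jm\|_4^4\le Cn^{1-4\alpha}$. Thus $\|G\|_2^2/n\le C(b^2+n^{-4\alpha})$. Also

$$\iint K_{\mathcal P}^2\,d^4\le16\sum_{I\in\mathcal P}u_I^4\le C\sum_{j\le J}2^{j(2-4\alpha)}\le C(n^{2-4\alpha}+\log n)\le Ck.$$

In both cases (15), (19), (20) and (22) give $ED^2\le Ck/n^2$. The same holds with the halves exchanged, which proves the second part of (7).

**Step 5: the covariance with $S_n$.** For the first part of (7), it suffices to show that $|E\,D(S_n-\sigma^2)|\le Ck/n^2$. Write $\zeta_i=\varepsilon_i^2-\sigma^2$. For $i\in\mathcal A$, (21) and $\int e=0$ give $E\,D\zeta_i=0$. For $i\in\mathcal B$ we have $E\,D\zeta_i=E\,b\zeta_i$. So we must bound

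$$\Gamma=\sum_{|I|\le1/k}|\theta_I|^2\,E\Big[F_I\,\frac1n\sum_{i\in\mathcal B}\zeta_i\Big].$$

Intervals of level at least $J$ contribute zero.

Let $\alpha\le1/2$. Given the design, $F_I$ is independent of the errors at points outside $I$. The inner sum may therefore be restricted to $x_i\in I$. After division by $n$, its $L^2$ norm is at most $C(|I|/n)^{1/2}\le C(kn)^{-1/2}$. The Cauchy–Schwarz inequality, (20) and $k\ge\sqrt n$ give $|\Gamma|\le Cn^{-3/2}\le Ck/n^2$.

Let $\alpha>1/2$. Fix $i\in\mathcal B$ and $I$ of level $j<J$. Given the data, $F_I$ has mean

$$\prod_{l=j}^{J-1}\ \prod_{I'\subseteq I,\ |I'|=2^{-l}}w(|\hat\theta_{I'}|/\tau_l).$$

Let $\Phi(t)$ be this product when the contribution of observation $i$ to every $\hat\theta_{I'}$ is multiplied by $t$. Then $\Phi(0)$ is independent of observation $i$, so $E\zeta_i\Phi(0)=0$.

The derivative $\Phi'(0)$ is linear in the vectors $Y_i\psi_{I'}(x_i)$, with coefficients independent of observation $i$. Since $E[\zeta_iY_i\psi_{I'}(x_i)]=E\varepsilon^3\int\psi_{I'}=0$, we also have $E\zeta_i\Phi'(0)=0$.

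The map $z\mapsto w(|z|)$ has bounded first and second derivatives, and $x_i$ lies in one interval at each level. Because $\gamma>1/2$,

$$\sup_t|\Phi''(t)|\le CY_i^21_I(x_i)\Big(\sum_{l\ge j}\frac{2^{l/2}}{n\tau_l}\Big)^2\le CY_i^21_I(x_i)\frac{2^j}n .$$

Taylor's formula, the boundedness of $m$ and the fourth moment bound give $|E\zeta_iF_I|\le C/n$. By (16) and (15), $|\Gamma|\le Ck^{-2\alpha}/n\le Ck/n^2$. This completes the proof of (7).

**Step 6: a lower bound from tall peaks.** Let $q>2$ and $s<1/p$. Let $\omega$ equal $\pm A$ with probability $\pi/2$ each, and $0$ otherwise. Let $\xi$ be an independent centered variable. We compare two hypotheses.

- $H_0$: $m=0$, and the errors are distributed as $\xi+\omega$.
- $H_1$: $m$ is constant on each of $k$ equal cells, with i.i.d. values distributed as $\omega$, and the errors are distributed as $\xi$.

The error variances differ by $\delta=\pi A^2$. Outside an event of probability at most $1/(\pi k)$, the mean under $H_1$ is nonzero on at most $2\pi k$ cells. It then satisfies

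$$\|m\|_p^p\le2\pi A^p,\qquad \|\Delta_tm\|_p^p\le C\pi A^p\min(1,kt)\le C\pi A^p(kt)^{sp}.$$

We condition the prior on this bound for the number of cells, which changes the law of the data by at most $1/(\pi k)$ in total variation. Both hypotheses then satisfy A2 and A3, provided $E|\xi|^q$ is small and

$$A\le c\min\{\pi^{-1/q},\ \pi^{-1/p}k^{-s}\}.\tag{23}$$

Take $\xi=\pm a$ with equal probabilities, for a small fixed $a>0$. Take equality in (23), with

$$\pi=80\max\{n^{-1},\ n^{-2s/(s+1/p-1/q)}\},\qquad k=\lceil8n^2\pi\rceil.$$

Before conditioning, couple the two models by using the same design, the same $\xi_i$, and the same value of $\omega$ at every point that is alone in its cell. The data can differ only if some point shares its cell and has a nonzero $\omega$ in one of the models. This has probability at most $2n^2\pi/k\le1/4$. Since also $1/(\pi k)\le1/4$, Le Cam's bound gives $R_n\ge\delta^2/8$, where

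$$\delta\asymp\begin{cases}n^{-2sp(q-2)/(spq+q-p)},& s\le1/p-1/q,\\ n^{-2\alpha},&1/p-1/q\le s<1/p.\end{cases}\tag{24}$$

Here $A\to\infty$, so under both hypotheses $\mu_4-\sigma^4\le\pi A^4+4a^2\pi A^2\le5\pi A^4$. For $q\ge4$ it follows that

$$\mathcal E_n\ge\delta^2\Big(\frac18-\frac5{n\pi}\Big)\ge\frac{\delta^2}{16}.\tag{25}$$

**Step 7: a lower bound from small bumps.** We show that for $q\ge4$ and $sp\ge1/2$,

$$\mathcal E_n\ge c\,n^{-2+p/(2sp+p-1)}.\tag{26}$$

Use $N(0,v)$ errors with $v\in[a^2,2a^2]$ and $a$ small. By clipping, we may assume that the estimator $T$ is bounded. For fixed $m$, the variable $D=T-S_n$ is a function of the data that does not involve $v$. The score for $v$ is $n(S_n-v)/(2v^2)$. Hence the excess risk equals

$$E_{m,v}D^2+2E_{m,v}D(S_n-v)=E_{m,v}D^2+\frac{4v^2}n\,\partial_vE_{m,v}D.$$

Let $\varphi$ be smooth and compactly supported in $(a^2,2a^2)$, with $\int\varphi^2=1$. As in the van Trees inequality, integrate against $\varphi^2$ and then by parts. Since $|(v^2\varphi^2)'|\le C|\varphi|$, the maximal excess risk of $T$ is at least

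$$\tfrac12\int E_{m,v}D^2\,\varphi(v)^2\,dv-Cn^{-2}\tag{27}$$

for every $m$ satisfying A3.

Fix a smooth $\beta$, compactly supported in $(0,1)$, with $\int\beta^2=1$. Put $k=\lfloor n^{p/(2sp+p-1)}\rfloor\le n$ and $\pi=c_0k^{-1/2}$. We compare $m=0$ with

$$m(x)=\sqrt{k/n}\sum_{l=0}^{k-1}\omega_l\,\beta(kx-l),$$

where the $\omega_l$ are independent and equal $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. The number $N$ of nonzero terms satisfies $N/(\pi k)\to1$ in probability. On $\{N\le2\pi k\}$ we have $\|m\|_p\le Cc_0^{1/p}$ and

$$\|\Delta_t^rm\|_p\le C\min(1,kt)^r\sqrt{k/n}\,\pi^{1/p}\le Cc_0^{1/p}t^s.$$

So A3 holds on this event when $c_0$ is small. Conditioning on it changes probabilities by $o(1)$.

Before conditioning, the cells are independent given the design. The chi-squared divergence from the model $m=0$ in cell $l$ is

$$\pi^2\{\cosh(Z_l/v)-1\},\qquad Z_l=\frac kn\sum_i\beta(kx_i-l)^2.$$

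Since $k\le n$, we have $Ee^{Z_l/v}\le\exp\{(n/k)(e^{Ck/n}-1)\}\le C$. The total Kullback–Leibler divergence is therefore at most $Ck\pi^2=Cc_0^2$. For small $c_0$, the two laws of the data are within total variation distance $1/2$, uniformly in $v$ and also after conditioning.

Put $H=n^{-1}\sum_iY_i^2-S_n$ and $T'=n^{-1}\sum_iY_i^2-T$. Then $T'$ is observable and $D=H-T'$. Under $m=0$ we have $H=0$. Under the alternative, given $m$, the variable $nH=\sum_i\{m(x_i)^2+2m(x_i)\varepsilon_i\}$ has mean $N$ and variance at most $CN$. Thus, with $\delta=\pi k/(4n)$, we have $H\ge2\delta$ with probability tending to one.

Consider the test that rejects $m=0$ when $T'\ge\delta$. Its two error probabilities sum to at least $1/2$. Hence the probabilities of $|D|\ge\delta$ under the two laws sum to at least $1/3$. Averaging (27) over the two priors gives $\mathcal E_n\ge\delta^2/12-Cn^{-2}\ge ck/n^2$, which is (26).

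It remains to combine the lower bounds. For $q=4$ and $s\le1/p-1/4$, use (24) and (25). In the other cases of the theorem, $sp>1/2$ and $s\ge1/p-1/q$. Then (26) applies, and (25) gives $\mathcal E_n\ge cn^{-4\alpha}$ if $s<1/p$. If $s\ge1/p$, then $4\alpha\ge2$ and (26) alone suffices. Since $4\alpha=4s+2-4/p$, Theorem 2.1 follows. ∎

### Proof of Theorem 2.2

**Upper bounds.** Replacing $s$ by $\min(s,1)$ changes neither $\lambda$ nor the validity of (8), so let $s\le1$. For $q\le4$, (14) gives the upper bound in (i). For $q=4$, condition (8) is $s>1/p-1/4$, and (7) gives the sufficiency in (ii).

Let $q>4$, and put

$$b_l=n^{-2sp/(2sp+1)}A_l^{\kappa},\qquad \kappa=\frac{2-p-sp(q-4)}{2sp+1}.$$

The definitions of $k_l$ and $A_*$ give, for $l\le l_*$,

$$A_l^{2-p}k_l^{-sp}\asymp A_l^{2-q/2}\frac{\sqrt{k_l}}n\asymp b_l\le A_l^{2-q},\qquad b_{l_*}\asymp A_*^{2-q}.\tag{28}$$

We have $|g_l|\le CA_l^2$, $|g_l'|\le CA_l$ and $|g_l''|\le C$. For $l\ge1$, $g_l$ vanishes on $|y|\le A_l/2$. By Markov's inequality and (10), the bound (13) holds for $g_l$ with $A=A_l$ and $k=k_l$. For $l=0$ it is trivial.

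Apply (9) to each term of (4), writing $\phi_l$ and $W_l$ for its components. By (11), (13) and (28), both $|E\phi_l-Eg_l(\eta)|$ and $\|W_l\|_{(2)}$ are at most $Cb_l$. By (12), the truncation bias is at most $Cb_{l_*}$.

For the linear terms, let $\phi_l^0(\varepsilon)=E'g_l(\varepsilon-\varepsilon')$. Jensen's inequality and (10) give

$$E(\phi_l-\phi_l^0)^2\le C\iint K_{k_l}\min(A_l^2d^2,A_l^4)\le CA_l^2b_l.$$

For each fixed $l$, $A_l\sqrt{b_l}\to0$. Also $A_l\sqrt{b_l}\le A_l^{2-q/2}$ for $l\le l_*$, and this bound is summable. Hence $\sum_{l\le l_*}\|\phi_l-\phi_l^0\|_{(2)}\to0$ uniformly. Finally,

$$\Big\|\sum_{l\le l_*}\phi_l^0-(\varepsilon^2+\sigma^2)\Big\|_{(2)}\le\big\|\eta^21\{|\eta|>A_{l_*}\}\big\|_{(2)}\le CA_*^{2-q/2}\to0 .$$

Combining these bounds gives, uniformly,

$$\|\hat\sigma_T^2-S_n\|_{(2)}\le C\sum_{l\le l_*}b_l+o(n^{-1/2}).\tag{29}$$

If $\kappa\ne0$, the sum is geometric and at most $C(b_0+b_{l_*})$. If $\kappa=0$, it is at most $Cb_0\log n$, which is $o(n^{-1/2})$ when $sp>1/2$. This proves the upper bound in (i).

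Condition (8) says exactly that the exponents of $n^{-1}$ in $b_0$ and $b_{l_*}$ both exceed $1/2$. So (29) also proves the sufficiency in (ii). The limit law follows from the central limit theorem for $S_n$.

**An unknown design density.** Suppose the density is bounded by a fixed constant, on which $C$ may now depend. Let $V$ be the average of $K_k(x_i,x_j)$ over pairs $i\ne j$. Replace each term $U(K_k,g)$ in (3) or (4) by $U(K_k,g)/V$ if $V\ge1/2$, and by zero otherwise.

The Cauchy–Schwarz inequality gives $EV\ge1$. Also $\operatorname{Var}V\le C(n^{-1}+kn^{-2})$, so $P(V<1/2)$ obeys a bound of the same order. Put $\bar g=Eg(\eta)$, so that $|\bar g|\le CA^{2-q/2}$. On $\{V\ge1/2\}$, the modified term differs from $\bar g/2$ by $U(K_k,g-\bar g)/V$. The integrals in (10), (11) and (13) change only by constant factors. Hence the modified term is within

$$CA^{2-p}k^{-sp}+CA^{2-q/2}\big(n^{-1/2}+\sqrt k/n\big)$$

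of $\bar g/2$ in $L^2$. Summing these bounds and using (12) gives the same rates as before.

**Lower bounds.** We treat the four terms of $\lambda$ in turn.

For the first, take $m=0$ and two normal error laws whose variances differ by $cn^{-1/2}$. For the second, take $m=0$ and compare the errors $\xi$ and $\xi+\omega$ of Step 6, with $\pi=1/(2n)$ and $A=cn^{1/q}$. The total variation distance is at most $1/2$, and $\delta\asymp n^{-1+2/q}$. The fourth term is given by (24) when $s\le1/p-1/q$. Otherwise it exceeds the second term and is not needed.

The third term matters only when $sp<1/2$. Use the hypotheses of Step 6 with

$$\xi\sim N(0,a^2),\qquad A=a,\qquad k=\lceil n^{2/(2sp+1)}\rceil\ge n,\qquad \pi=c_0k^{-sp}.$$

Then (23) holds for small $c_0$, and $\pi k\to\infty$. Let $f_\omega$ be the $N(\omega,a^2)$ density, and put $\bar f=Ef_\omega\ge f_0/2$. For independent copies $\omega,\omega'$, let

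$$\Lambda=\int\frac{(f_\omega-\bar f)(f_{\omega'}-\bar f)}{\bar f}.$$

The integral $\int(f_\omega-\bar f)^2/\bar f$ is at most $C$ if $\omega\ne0$, and at most $C\pi^2$ if $\omega=0$. Thus $|\Lambda|\le C$ and $E\Lambda^2\le C\pi^2$. Also $E\Lambda=0$.

In a cell with $N$ design points, the chi-squared divergence of the unconditioned $H_1$ from $H_0$ is

$$E(1+\Lambda)^N-1\le C^N\pi^2\,1\{N\ge2\}.$$

Since $k\ge n$, we have $E[C^N1\{N\ge2\}]\le C'(n/k)^2$. The total Kullback–Leibler divergence is therefore at most $C\pi^2n^2/k\le Cc_0^2$. For small $c_0$, Le Cam's bound gives $R_n\ge c\pi^2\asymp n^{-4sp/(2sp+1)}$. This proves (i).

Finally, let $q\ge4$ and suppose (8) fails.

- If $sp<1/2$, then $nR_n\to\infty$, and $\mathcal E_n\ge R_n-C/n$.
- If $sp=1/2$, then (26) gives $\mathcal E_n\ge c/n$.
- If $sp\le(q-p)/(3q-8)$, then $s\le1/p-1/q$, and (24) and (25) give $\mathcal E_n\ge c/n$.

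This proves the necessity in (ii). ∎

### Proof of Theorem 2.3

(i) We may take $Q$ symmetric. Use $N(0,v)$ errors with a small fixed $v$. Put $t=\operatorname{tr}Q$, $Q_0=Q-(t/n)I_n$ and $\mathbf m=(m(x_i))_{i\le n}$. Given the design, the mean squared error is at least

$$\{v(t-1)+\mathbf m^\top Q\mathbf m\}^2+2v^2\big(t^2/n+\|Q_0\|_F^2\big).$$

Since $t^2-1\ge2(t-1)$, the excess risk is at least

$$E\Big[\{v(t-1)+\mathbf m^\top Q\mathbf m\}^2+2v^2\|Q_0\|_F^2-\frac{4v^2}n|t-1|\Big].\tag{30}$$

Let $k=\lceil n^{2/(4\alpha+1)}\rceil\le n$. Suppose that along a subsequence some such estimators have maximal excess risk $o(k/n^2)$. Taking $m=0$ in (30) gives

$$E(t-1)^2+E\|Q_0\|_F^2=o(k/n^2).$$

Then (30) gives $E(\mathbf m^\top Q\mathbf m)^2=o(k/n^2)$, uniformly under A3.

With $\beta$ as in Step 7, the functions $m_l(x)=c_0k^{1/2-\alpha}\beta(kx-l)$, $0\le l<k$, satisfy A3 for small $c_0$. The average of $\mathbf m_l\mathbf m_l^\top$ over $l$ is $c_0^2k^{-2\alpha}\Sigma$, where $\Sigma_{ij}=\sum_l\beta(kx_i-l)\beta(kx_j-l)$. This matrix satisfies

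$$E\operatorname{tr}\Sigma=n,\qquad \operatorname{tr}\Sigma\le Cn,\qquad E\|\Sigma\|_F^2\le Cn^2/k.$$

By the Cauchy–Schwarz inequality, $E\operatorname{tr}(Q\Sigma)=1+o(1)$. Hence $k^{-2\alpha}=o(\sqrt k/n)$, which contradicts the choice of $k$. Since $k/n^2\asymp n^{-8\alpha/(4\alpha+1)}$, this proves (i).

(ii) The assumption implies $s<1/p-1/q$. Use the hypotheses of Step 6 with $k=n$, $\pi=n^{-s/(1/p-1/q)}$ and $A=c\pi^{-1/q}$. Then (23) holds and $\pi k\to\infty$. Each cell contains exactly one design point, so the two laws of the data coincide before conditioning. Le Cam's bound gives

$$R_n\ge c\pi^{2-4/q}=c\,n^{-2sp(q-2)/(q-p)},$$

and the exponent $2sp(q-2)/(q-p)$ is less than one. ∎
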